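\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib,notitlepage,a4paper]{revtex4}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ad}{\alpha_{\rm d}}
\newcommand{\adu}{\alpha_{\rm d,u}}
\newcommand{\aopt}{\alpha_{\rm opt}}
\newcommand{\ar}{\alpha_{\rm r}}
\newcommand{\Gd}{\Gamma_{\rm d}}
\newcommand{\Gdu}{\Gamma_{\rm d,u}}
\newcommand{\Gopt}{\Gamma_{\rm opt}}
\newcommand{\cE}{{\cal E}}

\begin{document}

\title{A short proof of the large $k$ bound on the reconstruction threshold of biased hypergraph bicolorings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The clustering (dynamic) threshold of a random Constraint Satisfaction Problem, defined through reconstruction on a tree, can move when the solutions are weighted non-uniformly. For the bicoloring of random $k$-uniform hypergraphs, with a bias that is a product of identical symmetric weights on the hyperedges, Budzynski, Ricci-Tersenghi and Semerjian showed with the cavity method that this threshold is at most $\frac{2^{k-1}}{k}(\ln k+\sqrt{2\ln 2}\sqrt{\ln k}+O(\ln\ln k))$ at large $k$. We prove a stronger bound for the same family of biases, using only a test between two Poisson laws, a union bound and the Cauchy-Schwarz inequality. A short continuation shows that the best threshold in this family is $\frac{2^{k-1}}{k}(\ln k+\ln\ln k+O(1))$, which answers a question of these authors. As complements we prove their rigidity and entropy bounds at finite $k$, and confirm without computer assistance that a bias strictly raises the threshold for $k=4$.
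\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Constraint Satisfaction Problem (CSP) asks for values of $N$ discrete variables that are compatible with $M$ constraints. In the bicoloring of a $k$-uniform hypergraph the variables are binary, and each constraint forbids $k$ of them to be all equal. When the hyperedges are drawn at random and $N\to\infty$ at fixed density $\alpha=M/N$, the set of solutions goes through several phase transitions before it becomes empty. Our subject is the dynamic, or clustering, threshold $\ad$. In the cavity method it is the density at which the one-step replica symmetry breaking (1RSB) equations with Parisi parameter $1$ acquire a non-trivial solution. Equivalently~\cite{MM}, it is the threshold of a reconstruction problem on a Galton-Watson tree, and we take this as its definition.

Local equilibrium dynamics are expected to be slow above $\ad$, so one would like to raise it by weighting the solutions unequally. Budzynski, Ricci-Tersenghi and Semerjian~\cite{BRS} studied the biases in which each hyperedge carries a weight that depends on its number of vertices of each color, symmetrically in the two colors. We write $\adu(k)$ for the threshold of the uniform measure and $\aopt(k)$ for the supremum of the thresholds over this whole family (called $\alpha'_{\rm opt}$ in~\cite{BRS}). Densities will be measured on the scale
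\[
\Gamma=\frac{\alpha k}{2^{k-1}} \ ,
\]
with the same subscripts. It was found numerically in~\cite{BRS} that $\aopt>\adu$ for $k=4,5,6$. The main analytical result of that paper limits this gain at large $k$:
\beq
\Gdu(k)\le\Gopt(k)\le\Gamma_*(k)=\ln k+\sqrt{2\ln 2}\,\sqrt{\ln k}+O(\ln\ln k) \ .
\label{eq_source}
\eeq
The first inequality holds by definition. The second rests on two obstructions, the appearance of frozen variables (rigidity) and the negativity of the replica symmetric entropy, the latter being interpreted within the cavity method. One computes the two corresponding thresholds, reduces the family of biases to a single parameter by a constrained maximization, and expands the crossing point $\Gamma_*$ of the two curves. The expansion $\Gdu=\ln k+\ln\ln k+O(1)$ is assumed in~\cite{BRS} by analogy with graph coloring, and the true order of the second term of $\Gopt$ is posed there as an open problem.

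Much is known about uniform measures. The leading term of $\Gdu$ was proven by Montanari, Restrepo and Tetali~\cite{MRT}. For graph coloring Sly~\cite{Sly} placed the constant term of the analogous expansion between $1-\ln 2$ and $1$; see~\cite{SlyZhang,Zhang} for refinements and for NAE-SAT. Budzynski and Semerjian~\cite{BS1} predicted the value $\approx 0.871$ for this constant, and the corresponding statement for $k$-SAT was recently proven in~\cite{WYYZ}. For biased measures the work closest to ours is~\cite{BS2}. It finds, by a non-rigorous asymptotic and numerical analysis of the cavity equations, that the one-parameter bias of~\cite{BRS} does not improve the constant, while a bias of longer range does. We are not aware of an earlier rigorous proof of (\ref{eq_source}).

In this paper we prove (\ref{eq_source}) without either obstruction, and without optimizing over the bias. We estimate each spin from the estimates of its children, and observe that the error exponent of this procedure is bounded below by a Dirichlet form of the square root of the (slightly smoothed) weights. These weights nearly vanish on monochromatic hyperedges and have mean one, so they must vary somewhere, and the form cannot be small. This gives, for every $k\ge4$,
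\beq
\Gopt(k)\le\left(1+\frac2k\right)\frac{\ln k+2\ln\ln k}{(1-1/\ln k)^2} \ .
\label{eq_main}
\eeq
The right hand side is $\ln k+2\ln\ln k+2+o(1)$, hence smaller than $\Gamma_*(k)$ at large $k$. A continuation of the argument, together with a lower bound for the uniform measure, yields as $k\to\infty$
\beq
\ln k+\ln\ln k+1-\ln2-o(1)\ \le\ \Gdu(k)\ \le\ \Gopt(k)\ \le\ \ln k+\ln\ln k+1+o(1) \ .
\label{eq_sharp}
\eeq
This proves the expansion assumed in~\cite{BRS} and solves the open problem: within this family of biases there is no term of order $\sqrt{\ln k}$. Of the numerical findings of~\cite{BRS} we prove only the strict gain at $k=4$. The gains at $k=5,6$, the numerical values of the optimal thresholds and the Simulated Annealing experiments are not addressed here.

Section~\ref{sec_def} contains the definitions, and Section~\ref{sec_main} the complete proof of (\ref{eq_main}); a reader interested only in (\ref{eq_source}) can stop there. We prove (\ref{eq_sharp}) in Sec.~\ref{sec_largek}. Section~\ref{sec_finite} gives two complements at finite $k$, the rigidity and entropy bounds of~\cite{BRS} and the inequality $\aopt(4)>\adu(4)$. We conclude in Sec.~\ref{sec_conclu}.

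\section{Definition of the model and of the dynamic threshold}
\label{sec_def}

\subsection{The biased measures}

Let $k\ge4$. The measures of~\cite{BRS} give to a configuration of spins $\sigma_i=\pm1$ a probability proportional to the product over the hyperedges of a function $\omega(\sigma_1,\dots,\sigma_k)$, equal to $\omega_p$ when $p$ of its arguments are $-1$. Throughout the paper a \emph{bias} is a choice of weights with
\beq
\omega_p=\omega_{k-p}\ge0 \ ,\qquad \omega_0=\omega_k=0 \ ,\qquad \frac1{2^k}\sum_{p=0}^k\binom kp\omega_p=1 \ .
\label{eq_bias}
\eeq
The last condition only fixes an irrelevant common factor. The uniform measure has $\omega_1=\dots=\omega_{k-1}$. We extend $\omega$ to $[-1,1]^k$ as a function affine in each argument. Thus $\omega(h_1,\dots,h_k)$ is the average of $\omega$ over independent spins of means $h_1,\dots,h_k$.

\subsection{The tree reconstruction problem}

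Consider a rooted tree in which each vertex has, independently, a Poisson number of mean $\alpha k$ of hyperedges below it, each containing $k-1$ new vertices. The spin of the root is uniform. Below a vertex of spin $\sigma$, independently in each hyperedge, the new vertices receive the spins $\tau\in\{-1,1\}^{k-1}$ with probability $2^{-(k-1)}\omega(\sigma,\tau)$.

The \emph{observation at depth $t$} consists of the first $t$ generations of the tree and of the spins of the $t$-th one. Let $h$ be the conditional mean of the root spin given this observation. Its law $Q_t$ is symmetric, and we set $x_t=\E[h^2]$. By the Markov property $x_t$ is non-increasing in $t$. \emph{Reconstruction holds} if $\lim_t x_t>0$, and $\ad(k,\omega)$ is the infimum of the densities at which it does.

An estimator $\widehat\sigma$ of the root with error probability $\delta$ satisfies $1-2\delta=\E[\widehat\sigma h]\le\sqrt{x_t}$. To prove reconstruction it is therefore enough to find estimators whose error stays bounded away from $1/2$.

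\section{An upper bound common to all biases}
\label{sec_main}

\subsection{A counting estimator}

We define by induction an estimator of the root from the observation at depth $t$. Its error probability, averaged over the tree, will be the same for both values of the root. We denote it $b_t/2$, with $0\le b_t\le1$. At depth $0$ the root is observed, and $b_0=0$.

At depth $t+1$ we apply the depth $t$ estimator to each child of the root. For $p=0,\dots,k-1$ we count the hyperedges below the root in which exactly $p$ of the estimates are $-1$. We output the more likely value of the root given these $k$ counts, with a fair coin in case of a tie. This rule respects the spin-flip symmetry, so its two error probabilities are again equal.

Given the spins of the children, their estimates are obtained by flipping them independently with probability $b_t/2$. Set $m=1-b_t$. By Poisson thinning, when the root is $\pm1$ the counts are independent Poisson variables of means
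\[
\Gamma\binom{k-1}{p}w_p^\pm \ ,\qquad
w_p^\pm=\omega(\pm1,\underbrace{-m,\dots,-m}_{p},\underbrace{m,\dots,m}_{k-1-p}) \ .
\]
Call $P_\pm$ these two laws of the vector $n$ of counts. For two Poisson laws of means $\lambda$ and $\lambda'$, the sum of the geometric means of the probabilities is $e^{-(\sqrt\lambda-\sqrt{\lambda'})^2/2}$. Hence
\[
b_{t+1}=\sum_n\min(P_+(n),P_-(n))\le\sum_n\sqrt{P_+(n)P_-(n)}
=\exp\left[-\frac\Gamma2\sum_{p=0}^{k-1}\binom{k-1}{p}\left(\sqrt{w_p^+}-\sqrt{w_p^-}\right)^2\right] \ .
\]
For $p=0,\dots,k$ let $w_p$ be the value of $\omega$ with $p$ arguments equal to $-m$ and $k-p$ equal to $m$. As $\omega$ is symmetric and affine in its first argument, both $w_p$ and $w_{p+1}$ lie between $w_p^+$ and $w_p^-$. We thus obtain
\beq
b_{t+1}\le e^{-\Gamma\cE/2} \ ,\qquad
\cE=\sum_{p=0}^{k-1}\binom{k-1}{p}\left(\sqrt{w_{p+1}}-\sqrt{w_p}\right)^2 \ .
\label{eq_step}
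\eeq

\subsection{A bound on its error}

We need two facts about the smoothed weights $w_p=w_{k-p}$. First, their binomial average is $\omega(0,\dots,0)=1$, so that
\beq
w_*=\max_p w_p\ge1 \ .
\label{eq_max}
\eeq
Second, for $0\le p\le k-1$,
\beq
w_p\le\max(\omega_0,\dots,\omega_p)+k\,b_t\,w_{p+1} \ .
\label{eq_union}
\eeq
Indeed $w_p$ is an average of $\omega$ over independent spins, $p$ of mean $-m$ and $k-p$ of mean $m$. The configurations in which these last $k-p$ spins are all $+1$ contribute at most the first term. Consider next the configurations in which a given one of them is $-1$. Their probabilities are $\frac{1-m}{1+m}\le b_t$ times what they would be if this spin had mean $-m$, so they contribute at most $b_tw_{p+1}$. A union bound gives (\ref{eq_union}).

Suppose that $kb_t\le1$. Since $\omega_0=0$, (\ref{eq_union}) gives $w_0=w_k\le kb_tw_*$. The sequence $\sqrt{w_p}$ thus climbs from at most $\sqrt{kb_tw_*}$ to $\sqrt{w_*}\ge1$, and comes back down. By the Cauchy-Schwarz inequality,
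\[
2\left(1-\sqrt{kb_t}\right)\le\sum_{p=0}^{k-1}\left|\sqrt{w_{p+1}}-\sqrt{w_p}\right|\le\sqrt{(2+r_k)\,\cE} \ ,
\]
where
\beq
r_k=\sum_{p=1}^{k-2}\binom{k-1}{p}^{-1}\le\frac2{k-1}+\frac{2(k-4)}{(k-1)(k-2)}\le\frac4k \ .
\label{eq_rk}
\eeq
Inserting this in (\ref{eq_step}) yields an inequality from which the bias has disappeared:
\beq
b_{t+1}\le\exp\left[-\frac{\Gamma}{1+2/k}\left(1-\sqrt{kb_t}\right)^2\right] \ .
\label{eq_closed}
\eeq
Let $\Gamma$ be at least the right hand side of (\ref{eq_main}). If $b_t\le1/(k\ln^2k)$, then (\ref{eq_closed}) gives $b_{t+1}\le e^{-\ln k-2\ln\ln k}=1/(k\ln^2k)$. As $b_0=0$, this bound holds at all depths. Reconstruction therefore holds for every bias, which proves (\ref{eq_main}) and with it (\ref{eq_source}).

\section{Large $k$ asymptotics}
\label{sec_largek}

\subsection{The upper bound}
\label{sec_upper}

We now show that for $k>81$ every bias satisfies
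\beq
\Gd(k,\omega)\le\frac{\ln k+\ln\ln k}{(1-1/\ln k)(1-9/\sqrt k)}=\ln k+\ln\ln k+1+o(1) \ ,
\label{eq_upper}
\eeq
which is the last inequality of (\ref{eq_sharp}). There are two cases, according to the weight $\omega_1$ of the almost monochromatic hyperedges.

Assume first that $\omega_1<1-9/\sqrt k$. We claim that the counting estimator then has $b_t\le k^{-2}$ at all depths as soon as $\Gamma\ge\ln k$. By (\ref{eq_step}) it is enough to show that $b_t\le k^{-2}$ implies $\cE\ge4$. Suppose instead that $b_t\le k^{-2}$ and $\cE<4$. By (\ref{eq_union}) we have $w_0=w_k\le w_1/k$, so the maximum $w_*$ is reached in $\{1,\dots,k-1\}$. The Cauchy-Schwarz inequality on the increments $p=1,\dots,k-2$ gives
\[
\sqrt{w_*}-\sqrt{w_1}\le\sqrt{r_k\,\cE}\le\frac4{\sqrt k} \ .
\]
Since $w_*\ge1$, it follows that $w_1\ge w_*(1-8/\sqrt k)$. Using (\ref{eq_union}) with $p=1$ we get
\[
\omega_1\ge w_1-\frac{w_*}{k}\ge w_*\left(1-\frac9{\sqrt k}\right)\ge1-\frac9{\sqrt k} \ ,
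\]
a contradiction. Hence $\Gd\le\ln k$ in this case.

If $\omega_1\ge1-9/\sqrt k$ we use the classical naive reconstruction~\cite{MRT,Sly}. Call frozen the vertices of the observed generation and, recursively, any vertex having below it a hyperedge whose $k-1$ other vertices are frozen and of the same spin. Since $\omega_0=0$, the observer can identify the frozen vertices and their spins. Therefore $x_t\ge q_t$, where $q_t$ is the probability that the root is frozen. This probability does not depend on the spin of the root, and Poisson thinning gives
\beq
q_0=1 \ ,\qquad q_{t+1}=1-\exp\left(-\Gamma\omega_1q_t^{k-1}\right) \ .
\label{eq_frozen}
\eeq
Let $\Gamma$ be at least the right hand side of (\ref{eq_upper}). If $1-q_t\le1/(k\ln k)$, then $q_t^{k-1}\ge1-1/\ln k$, and so $1-q_{t+1}\le1/(k\ln k)$. Reconstruction holds, and (\ref{eq_upper}) is proven.

\subsection{The recursion for the posterior magnetizations}

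Lower bounds on $\ad$ require the exact evolution of $Q_t$, which we recall~\cite{MM}. Given a symmetric law $Q$ on $[-1,1]$, draw a Poisson integer $d$ of mean $\alpha k$ and independent variables $h_{a,i}$ of law $Q$. Set
\[
W^a_\pm=\omega(\pm1,h_{a,1},\dots,h_{a,k-1}) \ ,\qquad
Z_\pm=\prod_{a=1}^dW^a_\pm \ ,\qquad
Z=\frac{Z_++Z_-}2 \ ,\qquad h_0=\frac{Z_+-Z_-}{Z_++Z_-} \ ,
\]
with the convention $0/0=0$. The pairs $(W_+^a,W_-^a)$ are independent copies of an exchangeable pair $(W_+,W_-)$ with $\E[W_\pm]=1$. Define a symmetric law $F(Q)$ by
\beq
\int\varphi\;\dd F(Q)=\E[Z\varphi(h_0)] \ .
\label{eq_F}
\eeq
Then $Q_{t+1}=F(Q_t)$. Indeed, by Bayes' rule, the observation of a subtree whose root has spin $\pm1$ has density $1\pm h$ with respect to its unconditional law. Summing over the spins of the children shows that, given the root $\pm1$, the observation at depth $t+1$ has density $Z_\pm$ with respect to the law in which the subtrees are independent and unconditioned. In particular, with $Q=Q_t$,
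\beq
1-x_{t+1}=\E[J(Z_+,Z_-)] \ ,\qquad J(u,v)=\frac{2uv}{u+v} \ .
\label{eq_x}
\eeq

\subsection{The lower bound for the uniform measure}

We close a recursion on $x_t$, as in~\cite{MRT}; the first step is a known inequality, see also~\cite{Gu}. For positive arguments,
\[
\frac{J(uu',vv')+J(uv',vu')}2=uvu'v'\left(\frac1{uu'+vv'}+\frac1{uv'+vu'}\right)
\ge\frac{4uvu'v'}{(u+v)(u'+v')}=J(u,v)J(u',v') \ ,
\]
and the resulting inequality is trivial if an argument vanishes. By exchangeability and induction on $d$, the average of $J(Z_+,Z_-)$ at fixed $d$ is at least $(\E[J(W_+,W_-)])^d$. Averaging over $d$ in (\ref{eq_x}) gives
\beq
-\ln(1-x_{t+1})\le\alpha k\,\E\left[\frac{(W_+-W_-)^2}{2(W_++W_-)}\right] \ .
\label{eq_chi}
\eeq
For the uniform measure $W_\pm=\kappa(1-\Pi_\pm)$, with $\kappa=1/(1-2^{1-k})$ and $\Pi_\pm=\prod_{i=1}^{k-1}\frac{1\pm h_i}2$. Since $\Pi_++\Pi_-\le1$, the fraction in (\ref{eq_chi}) is at most $\frac\kappa2(\Pi_+-\Pi_-)^2$, whose average depends only on $x_t$. The limit $x$ of $x_t$ thus obeys
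\beq
-\ln(1-x)\le\kappa\Gamma\,\phi(x) \ ,\qquad
\phi(x)=\left(\frac{1+x}2\right)^{k-1}-\left(\frac{1-x}2\right)^{k-1} \ .
\label{eq_phi}
\eeq

Suppose that $x>0$. We want a lower bound on $\Gamma$, so we may assume $\kappa\Gamma\le2\ln k$; the estimates below are uniform in this range. The function $\phi$ is convex on $[0,1]$ and vanishes at $0$. If $x\le1/2$, (\ref{eq_phi}) would then give $x\le4x(3/4)^{k-1}\ln k$, which is false at large $k$. Hence $y=1-x$ lies in $(0,1/2)$, and $\phi(x)\le e^{-(k-1)y/2}$ gives
\[
e^{(k-1)y/2}\ln(1/y)\le\kappa\Gamma\le2\ln k \ .
\]
This forces $y=O(\ln\ln k/k)$, so $\ln(1/y)\ge(1-o(1))\ln k$. Using $e^z\ge1+z$ and then minimizing over $y$, we find
\[
\kappa\Gamma\ge\ln(1/y)+Ky\ge1+\ln K \ ,\qquad K=\left(\tfrac12-o(1)\right)k\ln k \ .
\]
As $\kappa-1$ is exponentially small, this is the first inequality of (\ref{eq_sharp}), whose proof is now complete.

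\section{Results for finite $k$}
\label{sec_finite}

The two results of this section are not used above.

\subsection{The rigidity and entropy bounds}

The derivation of (\ref{eq_source}) in~\cite{BRS} goes through an inequality at finite $k$, which for small $k$ is better than (\ref{eq_main}). For completeness we prove it directly on the tree. Write $\Lambda(z)=z\ln z$ and $D(\omega)=2^{-k}\sum_p\binom kp\Lambda(\omega_p)>0$. The statement is that, for every $k\ge4$ and every bias,
\beq
\ad\le\min(\ar,\alpha^{s=0}) \ ,\qquad
\ar=\frac{2^{k-1}}{k\,\omega_1}\min_{0<q<1}\frac{-\ln(1-q)}{q^{k-1}} \ ,\qquad
\alpha^{s=0}=\frac{\ln2}{D} \ ,
\label{eq_finite}
\eeq
with $\ar=\infty$ if $\omega_1=0$. If $\alpha\ge\ar$, the sequence (\ref{eq_frozen}) never falls below the minimizing $q$, so $\ad\le\ar$.

For the second bound we show that the Bethe functional does not decrease along the recursion. This idea comes from the potential method of coding theory~\cite{KYMP}, and is close to the variational principle of~\cite{MM}. Define
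\[
C(\nu_1,\dots,\nu_k)=\int\Lambda(\omega(h_1,\dots,h_k))\prod_{i=1}^k\dd\nu_i(h_i) \ ,\qquad
\Phi(Q)=\E[\Lambda(Z)]-\alpha(k-1)\,C(Q,\dots,Q) \ .
\]
Write $Q\preceq Q'$ if $\int\varphi\,\dd Q\le\int\varphi\,\dd Q'$ for all continuous convex $\varphi$. For such a $\varphi$, the quantity $Z\varphi(h_0)$ is a convex function of $(Z_+,Z_-)$, hence of each $h_{a,i}$. Changing the laws of these variables one at a time shows that $F$ preserves the order. The law $Q_0$, uniform on $\{-1,1\}$, is maximal among symmetric laws, so $Q_{t+1}\preceq Q_t$ for all $t$. For $Q=(1-s)Q_t+sQ_{t+1}$ with $0\le s\le1$ we then have $Q\preceq Q_t$, and consequently $F(Q)\preceq Q_{t+1}\preceq Q$.

We differentiate $\Phi(Q)$ with respect to $s$. At fixed $d$ the integrands are bounded by an exponential in $d$, which justifies the exchanges of limits here and below. Differentiating the law of one $h_{a,i}$ singles out one hyperedge, and the number of the other ones is again Poisson. Thus
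\[
\frac{\dd}{\dd s}\E[\Lambda(Z)]=\alpha k(k-1)\,\E\int\Lambda\big(Z\,\omega(h_0,h_1,\dots,h_{k-1})\big)\,\dd(Q_{t+1}-Q_t)(h_1)\prod_{i=2}^{k-1}\dd Q(h_i) \ .
\]
In $\Lambda(Z\omega)=Z\Lambda(\omega)+\omega\Lambda(Z)$ the last term is affine in $h_1$, and integrates to zero. With (\ref{eq_F}) we obtain
\beq
\frac{\dd}{\dd s}\Phi(Q)=\alpha k(k-1)\;C\big(Q-F(Q),\,Q_t-Q_{t+1},\,Q,\dots,Q\big) \ .
\label{eq_dPhi}
\eeq
This is non-negative. Indeed, for $\eta>0$ the second derivative of $\Lambda(\omega+\eta)$ in its first argument is $(\partial_1\omega)^2/(\omega+\eta)$. As a function of the second argument this is the square of an affine function divided by a positive affine one, hence convex. Integrating $\Lambda(\omega+\eta)$ against $Q_t-Q_{t+1}$ in the second argument therefore leaves a convex function of the first. Its integral against $Q-F(Q)$ is non-negative, and we let $\eta\to0$.

Hence $\Phi(Q_t)$ is non-decreasing. For $Q=Q_0$ we have $C(Q,\dots,Q)=D$ and $\E[\Lambda(Z_\pm)]=\alpha kD$. The inequality $\Lambda(Z)\ge\Lambda(Z_+/2)+\Lambda(Z_-/2)$ then gives $\Phi(Q_0)\ge\alpha D-\ln2$. If reconstruction fails, $Q_t$ converges to the point mass at $0$ and $\Phi(Q_t)\to0$, so that $\alpha D\le\ln2$. This proves (\ref{eq_finite}).

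The maximization over the bias now proceeds as in~\cite{BRS}. The threshold $\ar$ depends only on $\omega_1$, and decreases with it. At fixed $\omega_1$, Jensen's inequality shows that $D$ is smallest when $\omega_2=\dots=\omega_{k-2}$. Along this one-parameter family $D$ is convex in $\omega_1$ and minimal at the uniform value $\omega_1=\kappa$, so $\alpha^{s=0}$ increases on $[0,\kappa]$. Consequently $\aopt(k)\le\alpha_*(k)$ whenever the two curves cross, at a density $\alpha_*(k)$, for some $\omega_1\le\kappa$. This is the situation considered in~\cite{BRS}.

\subsection{A strict gain for $k=4$}

We prove that
\beq
\adu(4)\le\frac{49}{12}<4.1\le\aopt(4) \ .
\label{eq_k4}
\eeq
The first inequality is the Kesten-Stigum bound~\cite{KS}, stated for hypertrees in~\cite{Gu}: reconstruction holds if $\alpha k(k-1)\theta^2>1$, where $\theta=2^{-k}\sum_\sigma\omega(\sigma)\sigma_1\sigma_2$. For the uniform measure at $k=4$ one has $\theta=-1/7$. (Gu~\cite{Gu} has shown with computer assistance that the bound is tight in this case; we do not need this.) For the last inequality we take the bias found numerically to be optimal in~\cite{BRS},
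\[
(\omega_0,\dots,\omega_4)=(0,11,10,11,0)/9.25 \ ,
\]
and show that reconstruction fails for all $\alpha\le4.1$.

We first use the comparison with an erasure channel of~\cite{RP}, which can be checked in a few lines. One has $x_{t+1}=\E[Zh_0^2]$. As a function of a single $h=h_{a,i}$, the quantity $Zh_0^2$ has the form $(u+u'h)^2/(v+v'h)$ with $v\ge|v'|$. If $v>|v'|$ its even part is
\[
\frac{u^2}v+\left(u'-\frac{uv'}v\right)^2\frac{v\,h^2}{v^2-v'^2h^2} \ ,
\]
a convex function of $h^2$. If $v=|v'|$ the numerator vanishes with the denominator, and the even part is constant. We thus obtain an upper bound on $x_{t+1}$ by replacing, one at a time, each $h_{a,i}$ by a variable equal to $0$ with probability $1-x_t$ and to a uniform sign otherwise. The averages below refer to this law.

Next we need a variant of (\ref{eq_chi}). Split $\frac{\alpha k}2\E[(\sqrt{W_+}-\sqrt{W_-})^2]=A+S$, where $A$ is the contribution of the event $W_+W_-=0$. Put $\ell=\frac12\ln(W_+/W_-)$ and $L=\frac12\ln(Z_+/Z_-)$; terms with a vanishing prefactor $\sqrt{W_+W_-}$ or $\sqrt{Z_+Z_-}$ are read as zero. From $\ell^2\le2\cosh\ell-2$ we get $\sqrt{W_+W_-}\,\ell^2\le(\sqrt{W_+}-\sqrt{W_-})^2$. Hence, for real $\xi$,
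\[
\E\left[\sqrt{Z_+Z_-}\,e^{{\rm i}\xi L}\right]=\exp\left(-\alpha k\,\E\left[1-\sqrt{W_+W_-}\cos\xi\ell\right]\right)\ge e^{-A-S-\xi^2S} \ .
\]
Now $J(Z_+,Z_-)=\sqrt{Z_+Z_-}/\cosh L\ge\sqrt{Z_+Z_-}\,e^{-L^2/2}$. Averaging over a standard Gaussian $\xi$ therefore yields
\beq
-\ln(1-x_{t+1})\le A+S+\tfrac12\ln(1+2S) \ .
\label{eq_AS}
\eeq

Write $x$ for $x_t$. The outcomes with $W_+\ne W_-$ are the following.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
non-zero values among the three $h_i$ & probability & $9.25\times\{W_+,W_-\}$\\
\hline
three, all equal & $x^3/4$ & $\{0,11\}$\\
three, not all equal & $3x^3/4$ & $\{10,11\}$\\
two, equal & $3x^2(1-x)/2$ & $\{5.5,10.5\}$\\
one & $3x(1-x)^2$ & $\{8,10.5\}$\\
\hline
\end{tabular}
\end{center}
The squared differences of the square roots in the last column are $11$, $21-2\sqrt{110}$, $16-\sqrt{231}$ and $18.5-2\sqrt{84}$. They are multiplied by $\alpha k/18.5\le16.4/18.5$, so that $A\le2.438\,x^3$ and
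\[
S\le0.016\,x^3+1.066\,x^2(1-x)+0.452\,x(1-x)^2=0.452\,x+0.162\,x^2-0.598\,x^3 \ .
\]
Let $t\to\infty$ in (\ref{eq_AS}), so that $x$ now denotes the limit of $x_t$ on both sides. Clearly $x<1$, and we exclude two ranges.

If $0<x\le0.45$, we use $\ln(1+2S)\le2S$ and four terms of the series of $-\ln(1-x)$. After division by $x$ this gives
\[
0.096+0.176\,x-0.909\,x^2+0.25\,x^3\le0 \ .
\]
But this polynomial is concave on $[0,0.45]$ and positive at both ends.

If $0.45\le x<1$, we use the tangent at $S=1/6$, which gives $\frac12\ln(1+2S)\le0.019+\frac34S$. It follows that
\[
-\ln(1-x)\le0.02+0.79\,x+0.29\,x^2+1.4\,x^3 \ .
\]
With $z=x-2/3\ge-0.22$, the left hand side is at least $\ln3+3z+\frac92z^2+9z^3$. We would thus have
\[
0.008-\tfrac{13}{300}\,z+1.41\,z^2+7.6\,z^3\le0 \ .
\]
For $z\ge0$ this fails because the quadratic part has a negative discriminant. For $-0.22\le z\le0$ the polynomial is at least $0.008+0.043|z|-0.262\,z^2\ge0.008-0.015|z|>0$. Hence $x=0$, which proves (\ref{eq_k4}).

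\section{Discussion}
\label{sec_conclu}

The proof shows why a bias on the hyperedges achieves so little at large $k$. Lowering $\omega_1$ by $\epsilon$ removes a fraction $\epsilon$ of the hyperedges that force a given spin. It also creates an increment between $\omega_1$ and $\omega_2$, which the observer sees on about $k$ times more hyperedges, and which adds a term of order $k\epsilon^2$ to $\cE$. Moving this increment towards more balanced hyperedges only increases its binomial coefficient. The entropy bound rules out $\epsilon$ only at the scale $1/\sqrt{\ln k}$, which is the origin of the square root in (\ref{eq_source}), whereas the counting estimator rules it out at the scale $1/\sqrt k$.

The rigidity threshold of the uniform measure is $\Gamma=\ln k+\ln\ln k+1+o(1)$, so by (\ref{eq_sharp}) no bias of the form (\ref{eq_bias}) passes it by more than $o(1)$ on this scale. We have not determined the constant term of $\Gopt$; the computations of~\cite{BS1,BS2} suggest that it is the same as for the uniform measure. Our argument uses the conditional independence of the hyperedges around a vertex, and does not cover the biases of longer range introduced in~\cite{BS2}. It would be interesting to know whether a counting estimator limits their effect as well.

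\section*{Acknowledgments}

The tools of Sec.~\ref{sec_main} are classical. Recursive hard-decision estimators go back to Gallager~\cite{Gallager} and, for tree reconstruction, to Mossel~\cite{Mossel}. The bound on the error of the test is Bhattacharyya's, and its use for vectors of Poisson counts is familiar from the work of Abbe and Sandon~\cite{AS} on block models. What is added here is the lower bound on the resulting exponent, uniform in the bias.

\end{document}
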